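# False Subgoals in Hierarchical Imitation Learning via EM

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm is the standard way to extract options from unsegmented demonstrations, and the states where the learned options terminate are read as subgoals. Existing guarantees for recovering the options with EM are local. We study its global behavior for tabular policies and show that it invents subgoals, even with unlimited data and a correct model. For every expert with two options, every informative cut of the environment carries a suboptimal local maximum at which all options terminate on the cut. This maximum attracts EM, however many options are fitted. In an environment with $R$ weakly connected rooms, randomly initialized EM recovers an identifiable expert with probability at most $e^{-\Omega(R)}$. For long-lived options we follow the whole trajectory from a random start. With two options, each room is labeled by an independent fair coin, and a false subgoal forms at exactly the doors where the coins disagree. In this long-lived regime, an alignment procedure using $O(\log R)$ extra E-steps succeeds with high probability for any number of options.

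## 1 Introduction

An *option* (Sutton et al., 1999) is a low level policy together with a rule for stopping it. Hierarchical Imitation Learning (HIL) extracts options from a demonstration that records states and actions, but not which option was running. The usual method treats the option as a latent variable and climbs the likelihood, by EM (Daniel et al., 2016) or by gradient steps (Fox et al., 2017). The states where the learned options stop are then interpreted as subgoals.

Zhang and Paschalidis (2021) gave the first guarantee for this method. Under a contraction condition, which they note is hard to verify, EM started near the expert converges to a small ball around it. In their experiment, distant initializations fail. The main practical question remains: what does EM learn from a start that carries no knowledge of the options?

We identify an obstruction that comes from the options framework itself. Suppose the expert has two behaviors and keeps its behavior when it passes through a door. EM may call the behaviors 1 and 2 in one room, and 2 and 1 in the next. To explain the data, the model would have to exchange its options at the door. It cannot do so, because all terminating options draw their successor from the same distribution. Its best response is to terminate both options. The rooms then stop exchanging information about their labels, and the mismatch becomes permanent. The output has a subgoal in the doorway that the expert does not have.

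### 1.1 Related work

The analysis of Zhang and Paschalidis (2021) belongs to the local theory of EM developed by Balakrishnan et al. (2017) and, for hidden Markov models, by Yang et al. (2017). Giammarino and Paschalidis (2021) give an online version of the algorithm. Fox et al. (2017) conjecture from experiments that an expressive high level policy makes local optima more common. Bacon et al. (2017) observe terminations near doorways and regard them as natural subgoals. Their options are learned from rewards, a setting that our theorems do not cover.

Global results on EM mostly concern Gaussian mixtures. EM converges globally for two balanced components (Xu et al., 2016; Daskalakis et al., 2017), and fitting extra components helps for separated mixtures (Dasgupta and Schulman, 2007). The closest negative result is that of Jin et al. (2016). They construct particular mixtures of $k\ge3$ components on which randomly initialized EM succeeds with probability $e^{-\Omega(k)}$. Our obstruction needs only two options and no special choice of expert. It grows with the environment, and it persists when EM solves each room perfectly.

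Aligning independently estimated labels is a familiar task in source separation (Sawada et al., 2004) and spectral learning (Azizzadenesheli et al., 2016). Critical points obtained by decoupling the true model also appear for determinantal processes, where they are saddles (Brunel et al., 2017). Our proofs use the contour argument of Peierls (1936) and the Łojasiewicz method (Absil et al., 2005), which Tadić (2010) applied to hidden Markov models.

### 1.2 Our contributions

To our knowledge, this is the first analysis of which options EM learns from a random start. We construct the spurious maxima in closed form and prove that they attract EM (Theorem 1). This result involves no small parameter in the environment or the expert. We then show that random initialization fails for every identifiable expert when rooms are weakly connected (Theorem 2).

For long-lived options, we replace the contraction hypothesis by explicit basins of attraction and determine where the false subgoals appear (Theorem 3). This description leads to a repair with a global guarantee (Theorem 4).

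## 2 Problem settings

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\|\cdot\|$ for the largest absolute entry. A dot in place of an index of a count denotes summation over that index.

### 2.1 Definition of the hierarchical policy

The environment has a finite state space, finitely many actions at each state, and a transition kernel $P$. Call $s$ a *predecessor* of $s'$ if $P(s'|s,a)>0$ for some $a$. The resulting graph is assumed strongly connected.

A policy with $m$ options is a table $\theta=(\pi_{hi},\pi_{lo},\beta)$. On arrival at $s$, the running option $i$ terminates with probability $\beta(s,i)$, in which case a new option is drawn from $\pi_{hi}(\cdot|s)$. The option $j$ now in force draws an action from $\pi_{lo}(\cdot|s,j)$. Options therefore move according to

$$K_s(i,j)=(1-\beta(s,i))\mathbf 1\{i=j\}+\beta(s,i)\pi_{hi}(j|s).$$

This is the standard options framework, without the failure mechanism added by Zhang and Paschalidis (2021).

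### 2.2 The imitation learning problem

The expert $\theta^*$ has $k\ge2$ options, with $\pi_{hi}^*,\pi_{lo}^*>0$ and $0<\beta^*<1$. It generates a stationary ergodic process $(S_t,O_t,A_t)_{t\in\mathbb Z}$, in which $O_t$ is hidden. The symbol $\nu$ denotes the law of $(S_0,O_0)$, as well as its marginals and conditionals.

The learner fits $m\ge k$ options, which we call *labels*. Its parameter set $\Theta$ consists of the tables with all entries at least $\eta>0$. The floor $\eta$ is small enough that $\Theta$ can represent the expert, and $1/(2\eta)$ is at least $m$ and at least the number of actions. Up to a constant, the log-likelihood per step is

$$\ell(\theta)=\lim_{T\to\infty}\frac1T\,\mathbb E\log\sum_{j_0,\dots,j_T}\ \prod_{t=1}^TK_{S_t}(j_{t-1},j_t)\,\pi_{lo}(A_t|S_t,j_t).\tag{1}$$

Its maximum $\ell^*$ is attained by the expert.

### 2.3 Environments with rooms

Theorem 1 concerns general environments. The later results use nearly decomposable ones, in the sense of Simon and Ando (1961).

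A *room* $r$ is an environment with kernel $P_r$, together with the expert's $k$ low level policies on it, which are pairwise distinct. Fix a finite catalogue of rooms. A *$\delta$-building* is an environment made of $R\ge2$ disjoint copies of rooms from the catalogue and any number of further states, called *doors*.

- A door $d$ has a single action. It is entered only from one room $r_-$ and leads in one step to a different room $r_+$.
- From any state and action in room $r$, the total probability of moving to a door is at most $\delta$. Otherwise the next state follows $P_r$.

The layout is arbitrary, and a two-way passage is a pair of doors. We write $\nu(r)$ and $\nu(r,o)$ for the stationary masses of a room and of a room–option pair.

## 3 The Baum-Welch type update

### 3.1 Latent variable estimation

Given the demonstration, let $\mathbb Q^w_\theta$ be the law of a label sequence $(J_t)$ proportional to the product in (1) over $|t|\le w$. Let $\mathbb Q_\theta$ be its limit as $w\to\infty$. The E-step computes the transition, action and termination counts

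$$\begin{aligned}
N_s(i,j)&=\mathbb E\big[\mathbf 1\{S_0=s\}\,\mathbb Q_\theta(J_{-1}=i,J_0=j)\big],\\
N^{lo}_s(j,a)&=\mathbb E\big[\mathbf 1\{S_0=s,A_0=a\}\,\mathbb Q_\theta(J_0=j)\big],\\
B_s(i,j)&=N_s(i,j)\,\beta(s,i)\pi_{hi}(j|s)/K_s(i,j).
\end{aligned}$$

All counts are positive, and $B_s(i,j)=N_s(i,j)$ for $i\ne j$.

### 3.2 Parameter update

The M-step maximizes, over $\theta'\in\Theta$,

$$\begin{aligned}Q(\theta'|\theta)={}&\sum_{s,i,j}B_s(i,j)\log[\beta'(s,i)\pi'_{hi}(j|s)]+\sum_{s,i}[N_s(i,i)-B_s(i,i)]\log(1-\beta'(s,i))\\&+\sum_{s,j,a}N_s^{lo}(j,a)\log\pi'_{lo}(a|s,j).\end{aligned}$$

The maximizer $\theta^+=M(\theta)$ is unique. It has

$$\beta^+(s,i)=\max\{\eta,\ B_s(i,\cdot)/N_s(i,\cdot)\}.$$

The distributions $\pi^+_{hi}(\cdot|s)$ and $\pi^+_{lo}(\cdot|s,j)$ come from the count vectors $(B_s(\cdot,j))_j$ and $(N^{lo}_s(j,a))_a$. If $v$ is the normalized count vector, the new entries are $\max\{\eta,tv_x\}$, where $t\in[1-\eta\dim v,1]$ makes them sum to one. EM is the iteration $\theta^{(n+1)}=M(\theta^{(n)})$.

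**Lemma 1 (Standard facts).**

1. *The laws of $(J_{-1},J_0)$ under $\mathbb Q_\theta$ and $\mathbb Q^w_\theta$ are within $2(1-\eta^2)^w$ in total variation. In particular, $M$ is continuous.*
2. *For $\theta,\theta'\in\Theta$, $\ \ell(\theta')-\ell(\theta)\ge Q(\theta'|\theta)-Q(\theta|\theta)$.*
3. *The function $\ell$ is real analytic on a neighborhood of $\Theta$.*

## 4 Global behavior of EM

### 4.1 Every informative cut can become a subgoal

A *labeling* $f$ gives each state a surjection $f_s:[m]\to[k]$, which says which expert option each label stands for. We require all predecessors of a state $s$ to carry the same map, denoted $f_s^-$. A state $g$ with $f_g\ne f_g^-$ is a *gate*.

Let $u_s(j)=1/|f_s^{-1}(f_s(j))|$. Define $\theta^f$ by $\pi_{lo}(\cdot|s,j)=\pi^*_{lo}(\cdot|s,f_s(j))$ and

$$\big(\beta(s,j),\ \pi_{hi}(j|s)\big)=\begin{cases}\big(1,\ u_s(j)\,\nu(f_s(j)|s)\big)&\text{if $s$ is a gate,}\\ \big(\beta^*(s,f_s(j)),\ u_s(j)\,\pi^*_{hi}(f_s(j)|s)\big)&\text{otherwise.}\end{cases}$$

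This policy copies the expert between gates and forgets its option at each gate.

Condition on $S_0=g$, a gate, and indicate this by the subscript $g$. Let $X^-$ be the states and actions from the previous gate visit through time $-1$. Let $X^+$ be those from time $0$ until the next gate visit, including the identity of that gate. Put

$$\Gamma_g(o,o')=\operatorname{Cov}_g\big(\mathbb P_g(O_{-1}=o|X^-),\ \mathbb P_g(O_0=o'|X^+)\big).$$

**Theorem 1 (False subgoals).** *Let $f$ be a labeling with at least one gate, and let $\eta$ be smaller than every entry of $\theta^f$. Suppose that $\Gamma_g(f_g^-(j),f_g(j))<0$ for all gates $g$ and labels $j$.*

1. *(Spurious maximum) $\theta^f$ is a local maximum of $\ell$. Its gap is the mutual information that the expert carries across the gates:*
$$\ell^*-\ell(\theta^f)=\sum_g\nu(g)\,I_g\big(X^+;(S_t,A_t)_{t<0}\big)>0.$$
2. *(Attraction) From every start close enough to $\theta^f$, EM converges to a parameter with likelihood $\ell(\theta^f)$ in which every option terminates with probability one at every gate.*

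With two options the sign condition is automatic. A *cut* is a nonconstant two-coloring of the states in which all predecessors of a state share a color. Its gates are the states colored differently from their predecessors. The cut is *informative* if, at each gate, $X^-$ is not independent of $O_{-1}$ and $X^+$ is not independent of $O_0$.

**Corollary 1 (Two options).** *For every expert with two options, every informative cut and every $m\ge2$, some labeling with exactly the gates of the cut satisfies the sign condition of Theorem 1.*

**On the scope of the result.** Every cut is informative if the two options differ at every state and the support of $P(\cdot|s,a)$ does not depend on $a$. Indeed, the law of $A_0$ then depends on $O_0$, and some change of the last action of $X^-$ changes the posterior odds of $O_{-1}$.

Suppose in addition that the state contains a clock modulo $H$. Then any nonempty even-sized set of clock values gives the gates of a cut. This yields $2^{H-1}-1$ attracting segmentations, chosen without reference to the expert's terminations. For even $H$ they include the collapse in which every option lasts one step. A random initialization with full support reaches each of them with positive probability.

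### 4.2 Random initialization fails

From now on $m=k$. In this subsection the catalogue also fixes $\beta^*$ and $\pi^*_{hi}$ in each room, and $\eta$ is fixed. The expert is arbitrary at the doors. Let $\Theta_r$, $\ell_r$ and $M_r$ be the parameter set, likelihood and EM map of room $r$ in isolation.

**Assumption 1 (Identifiable rooms).** Every maximizer of $\ell_r$ has the expert's low level policies, up to a permutation of the labels.

**Assumption 2 (Random initialization).** The initial parameters at different states are independent. Their law depends only on the number of actions, has full support, and is invariant under permuting the labels.

Let $p$ be the minimum, over the catalogue, of the probability that EM in the isolated room drives $\ell_r$ to its maximum.

**Theorem 2 (Exponentially small success probability).** *Under Assumptions 1 and 2, $p>0$. For every small enough $\epsilon>0$ there are $\delta_0>0$ and $n_0$ such that the following holds in every $\delta_0$-building. The probability that some iterate $\pi_{lo}^{(n)}$ with $n\ge n_0$ is within $\epsilon$ of a permutation of the expert's options is at most*

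$$k!\,\Big[1-(1-\epsilon)\,p\,\big(1-1/k!\big)\Big]^R.$$

The constants do not depend on $R$ or on the layout. Even if EM never fails in an isolated room, so that $p=1$, the bound is essentially $(k!)^{1-R}$.

### 4.3 The trajectory for long-lived options

We next consider options whose duration is on the time scale $1/\delta$. Assumptions 1 and 2 are no longer needed.

**Assumption 3 (Long-lived options).** For a constant $b>0$, at all states $\pi^*_{lo}\ge b$, $\pi^*_{hi}\ge b$ and $b\delta\le\beta^*\le\delta$. Moreover, $\eta\le b\delta$.

Such an expert has no subgoals, since it rarely terminates at any state. Set $\bar\delta=\delta\log(1/\eta)$.

A *sticky start* has $\beta\equiv\beta_0\ge\eta$, uniform $\pi_{hi}$, and a low level table $\pi\ge b/2$. Let $\nu_{r,o}$ be the stationary state law when option $o$ runs forever in the isolated room $r$. Define the score

$$L_r(o,j)=\sum_{s\in r}\sum_a\nu_{r,o}(s)\,\pi^*_{lo}(a|s,o)\log\pi(a|s,j).$$

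Room $r$ has *assignment* $\sigma_r:[k]\to[k]$ with *margin* $\Delta$ if $L_r(o,\sigma_r(o))\ge L_r(o,j)+\Delta$ whenever $j\ne\sigma_r(o)$. The room is *sorted* if $\sigma_r$ is a permutation. This asks only that different options prefer different labels, and $\pi$ may be far from the expert.

**Theorem 3 (Trajectory of EM).** *Let Assumption 3 hold and fix $\Delta>0$. There are $c,C>0$, depending only on the catalogue, $b$ and $\Delta$, with the following property. Run EM in a $\delta$-building from a sticky start, with $\beta_0,\bar\delta\le c$. Put $e_n=\bar\delta+(3/4)^n$. For all $n\ge1$:*

1. *(Rooms) In each room $r$ sorted with margin $\Delta$, for all $s\in r$ and all $o$,*
$$\big\|\pi^{(n)}_{lo}(\cdot|s,\sigma_r(o))-\pi^*_{lo}(\cdot|s,o)\big\|\le Ce_n,\qquad\|K_s^{(n)}-\mathrm{Id}\|\le Ce_n.$$
2. *(Doors) Let $d$ join two such rooms, with assignments $\sigma_-$ and $\sigma_+$. If $\sigma_-=\sigma_+$, then $\|K_d^{(n)}-\mathrm{Id}\|\le Ce_n^{3/4}$. If $\sigma_-(o)\ne\sigma_+(o)$, then*
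$$\beta^{(n)}(d,\sigma_-(o))\ge1-Ce_n^{3/4}.$$

*Proof sketch.* Inside a room, an interval of wrong labels needs two switches and has an exponentially small likelihood ratio. The E-step therefore creates few false switches, and the M-step contracts those already present. At a mismatched door one switch is unavoidable. The first E-step places it exactly at the door with constant probability, and later steps place nearly all of it there.

We say that a run *recovers the options* if the bounds of part 1 hold in all rooms with one common permutation, and the first bound of part 2 holds at all doors. We take $c$ small enough that part 1 cannot hold, for all $n$, with two permutations in the same room.

For two options, a natural random start perturbs the behavior cloning policy $\bar\pi(a|s)=\mathbb P(A_0=a|S_0=s)$. With independent $\xi_j(s,a)$ uniform on $[-1,1]$, take

$$\pi(a|s,j)\propto\bar\pi(a|s)\,e^{\rho\,\xi_j(s,a)}.\tag{2}$$

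**Corollary 2 (EM draws a random cut).** *Let $k=2$ and let Assumption 3 hold. There is $C'$, depending only on the catalogue and $b$, such that the following holds for small $\rho>0$ and for $\beta_0,\bar\delta\le c(\rho)$. Under (2), each room is independently sorted with margin $\rho^2$ with probability at least $1-C'\rho$, and its two permutations are equally likely. Hence each door becomes a false subgoal with probability at least $\frac12-C'\rho$, and*

$$2^{1-R}(1-C'\rho)^R\le\mathbb P(\text{EM recovers the options})\le2^{1-R}(1+C'\rho)^R.$$

### 4.4 An aligned EM algorithm

The M-step cannot represent an exchange of labels, but the counts $N_s$ record it. The following procedure reads the exchanges off the counts and undoes them. It is not told which states form rooms or doors.

**Algorithm 1 (Aligned EM).** The inputs are $D\in\mathbb N$, $\beta_0$ and a threshold $\mu>0$.

1. Draw $D$ low level tables, with independent rows uniform on the distributions whose entries are at least $b/2$. Run one E-step from the sticky start of each. At each state $s$, copy into $\pi(\cdot|s,\cdot)$ the first table with $\min_jN_s(\cdot,j)\ge\mu N_s(\cdot,\cdot)$, or any table if there is none.
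2. From the sticky start with $\pi$, run one EM iteration and a second E-step. Set $\psi_s(i)=\arg\max_jN_s(i,j)$.
3. Take a spanning tree of the transition graph directed away from a root $s_0$. Set $h_{s_0}=\mathrm{id}$ and $h_s=\psi_s\circ h_{\mathrm{parent}(s)}$.
4. Run EM from the sticky start with the table $(s,j)\mapsto\pi(\cdot|s,h_s(j))$.

**Theorem 4 (Performance guarantee for Algorithm 1).** *Let Assumption 3 hold, with any $k\ge2$. There are $p_0,\mu_0>0$, depending only on the catalogue and $b$, with the following property. Fix $R$, $\epsilon\in(0,1)$, $\mu\in(0,\mu_0]$ and $D\ge p_0^{-1}\log(2R/\epsilon)$. If $\beta_0$ and $\bar\delta$ are small enough, then in every $\delta$-building with $R$ rooms:*

1. *Algorithm 1 recovers the options with probability at least $1-\epsilon$.*
2. *Plain EM, from the sticky start of one of the same random tables, recovers them with probability at most $k!\,(1-p_0/2)^R$.*

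**On finite samples.** With a single demonstration of length $T$, the counts are replaced by their forward-backward time averages. A window of fixed length takes finitely many values. So Lemma 1.1 and the ergodic theorem show that these averages converge almost surely, uniformly on $\Theta$.

The proofs of Theorems 2–4 use the counts only through Lemmas 2, 5 and 6, which tolerate an extra error of $\delta\min_s\nu(s)$. In a fixed building, these theorems therefore hold almost surely for all large $T$, simultaneously for all iterations.

## 5 A worked example

Let two states alternate deterministically, with actions $\pm1$. The expert's option $o=\pm1$ plays $o$ with probability $0.9$. It terminates with probability $0.1$ and is then redrawn uniformly. Consecutive actions have correlation $0.8^2\cdot0.9=0.576$.

Color the states differently, so that both are gates. In $\theta^f$, each label prefers opposite actions at the two states and terminates at every step. The resulting policy plays independent fair coins. If a label is given a small continuation probability, one EM step multiplies it, to first order, by

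$$\mathbb E[(1+0.8A_{-1})(1-0.8A_0)]=1-0.64\cdot0.576\approx0.63.$$

The expert's persistence is thus what drives the learned options to terminate.

## 6 Conclusions

A subgoal found by EM need not be a subgoal of the expert. It can mark a place where two regions named the options differently, and neither more data nor more options removes the corresponding local maximum.

Three limits should be stated. All results concern tabular policies. Theorems 2–4 require rare exits, with thresholds that we have not made explicit. Finally, Theorems 3 and 4 give an error that vanishes with $\bar\delta$. They do not prove exact convergence for fixed $\delta$, and they do not resolve the expert's $O(\delta)$ switching probabilities.

# Appendix

**Organization.** Appendix A proves Lemma 1. Appendix B treats the spurious maxima, and Appendix C proves Theorem 2. Appendix D contains the analysis of long-lived options.

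## A Details of the algorithm

*Proof of Lemma 1.* For part 1, factors outside the window act as weights on $J_{-w-1}$ and $J_w$. With the right weight fixed, the labels form a Markov chain whose kernels are proportional to $K_{S_t}(i,j)v_t(j)$, for positive vectors $v_t$. Since $\eta^2\le K\le1$, every row dominates $\eta^2v_t/\sum_jv_t(j)$. So the influence of the left weight contracts by $1-\eta^2$ per step. Reversing time treats the right weight. The same argument shows that $\mathbb Q_\theta$ exists.

Part 2 is Jensen's inequality on $[1,T]$, divided by $T$, with the limit taken using part 1.

For part 3 we use Ruelle (1979): over an invariant measure on a compact space, the top Lyapunov exponent is a real analytic function of a continuous cocycle of strictly positive matrices. The matrices in (1) are polynomial in $\theta$ and strictly positive near $\Theta$. ∎

Part 2 has two consequences.

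- **(F1)** If $\ell(M(\theta))=\ell(\theta)$, then $M(\theta)=\theta$, because the M-step has a unique solution.
- **(F2)** Along the relatively open face of $\Theta$ containing $\theta$, the gradients of $\ell$ and $Q(\cdot|\theta)$ agree at $\theta$, because their difference is minimized there.

We also use the Łojasiewicz inequality (see Absil et al., 2005). If $F$ is real analytic near $y_0$, there are $a\in(0,1)$ and $C$ such that $|F(y)-F(y_0)|^a\le C\|\nabla F(y)\|$ near $y_0$.

## B Details of the spurious maxima

### B.1 Proof of Theorem 1

**Part 1.** Condition on $S_0=g$. Let $\alpha_\theta$ be the model's filtering law of $J_{-1}$ given the entire past. Let $v_\theta(j)$ be the model's weight for the actions in $X^+$ given $J_0=j$, summed over the later labels. Grouping the one-step predictive log-likelihoods between gate visits (Kac's formula) gives

$$\ell(\theta)=\sum_g\nu(g)\,\mathbb E_g\log\sum_{i,j}\alpha_\theta(i)K_g(i,j)v_\theta(j).\tag{3}$$

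The expectations are finite because the time between gate visits has geometric tails.

Write $\lambda(g,i)=1-\beta(g,i)$ and $\bar v=\sum_j\pi_{hi}(j|g)v_\theta(j)$. Neither $v_\theta$ nor $\bar v$ depends on $\lambda$. The inner sum in (3) equals

$$\bar v\,\Big[1+\sum_i\lambda(g,i)\,\alpha_\theta(i)\Big(\frac{v_\theta(i)}{\bar v}-1\Big)\Big].\tag{4}$$

First consider the face $\lambda=0$. Multiplied by the environment's transition probabilities, $\bar v$ is a probability mass function for $X^+$. The map $f_s$ is constant between gates, so at $\theta^f$ this is the true law of $X^+$ given $S_0=g$. By Gibbs' inequality, $\theta^f$ maximizes $\ell$ on the face.

At the expert, the inner sum in (3) corresponds in the same way to the true law of $X^+$ given the entire past. Subtracting gives the formula for the gap. The gap is positive because $\Gamma_g\neq0$ implies that $X^-$ and $X^+$ are dependent.

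Now vary $\lambda$. The predictive law of the first label of $X^-$ changes entrywise by a factor $1+O(\|\lambda\|)$. Hence $\alpha_\theta$ changes by $O(\|\lambda\|)$, uniformly in the data. Also $v_\theta(i)/\bar v\le1/\eta$. At $\theta^f$, Bayes' rule gives

$$\alpha_\theta(i)=u_g^-(i)\,\mathbb P_g(O_{-1}=f_g^-(i)|X^-),\qquad\frac{v_\theta(i)}{\bar v}=\frac{\mathbb P_g(O_0=f_g(i)|X^+)}{\nu(f_g(i)|g)},$$

where $u_g^-$ is the value of $u$ at the predecessors of $g$. The second expression has mean one. So (3) and (4) yield

$$\frac{\partial\ell}{\partial\lambda(g,i)}(\theta^f)=\frac{\nu(g)\,u^-_g(i)}{\nu(f_g(i)|g)}\,\Gamma_g(f_g^-(i),f_g(i))<0.\tag{5}$$

These derivatives remain negative near $\theta^f$. There, setting $\lambda$ to zero does not decrease $\ell$, and it leads to a point of the face. Hence $\theta^f$ is a local maximum.

**Part 2.** By Lemma 1.2, $\theta^f$ is a local maximum of the concave function $Q(\cdot|\theta^f)$. So it is a fixed point of $M$, and by continuity the floors are inactive in nearby updates.

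Use coordinates $y=(x,z)$, where $z=\sqrt\lambda$ entrywise and $x$ collects the other free parameters, which are interior. The function $F(y)=\ell(\theta^f)-\ell(\theta)$ is analytic and nonnegative near $\theta^f$. We claim that, near this point,

$$F(y)-F(y^+)\ge c\|y^+-y\|^2,\qquad\|\nabla F(y)\|\le C\|y^+-y\|.\tag{6}$$

The gain in $Q$ is a sum of divergences $\mathrm{KL}(\text{new row}\,\|\,\text{old row})$, with weights bounded below. Each dominates the squared Hellinger distance, which proves the first inequality.

For the second, (F2) gives $\nabla_x\ell=\nabla_xQ(\theta|\theta)$. This is $O(\|x^+-x\|)$, since $\nabla_xQ(\cdot|\theta)$ is Lipschitz and vanishes at $x^+$. For a coordinate $\lambda=\lambda(g,i)>0$, (F2) gives

$$\frac{\partial\ell}{\partial\lambda}=N_g(i,\cdot)\,\frac{\lambda^+-\lambda}{\lambda(1-\lambda)}.$$

By (5), $\lambda^+\le(1-c)\lambda$, and this also holds when $\lambda=0$. Thus $|\partial F/\partial z|\le Cz\le C'|z^+-z|$ in each coordinate, which proves (6).

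If $F(y)>0$, concavity of $t\mapsto t^{1-a}$, the Łojasiewicz inequality and (6) give

$$F(y)^{1-a}-F(y^+)^{1-a}\ge(1-a)F(y)^{-a}\big(F(y)-F(y^+)\big)\ge c\|y^+-y\|.$$

If $F(y)=0$, then $y^+=y$. So, while the trajectory remains in the neighborhood, its total length is at most $CF(y^{(0)})^{1-a}$. From a close enough start it never leaves, and it converges. The limit has $\lambda=0$. It has $\nabla F=0$ by (6), and hence $F=0$. ∎

### B.2 Proof of Corollary 1

Fix a surjection $f_0:[m]\to\{1,2\}$. Use $f_0$ on one color and $3-f_0$ on the other. Then $f_g^-(j)\ne f_g(j)$ for every gate and label.

Let $U=\mathbb P_g(O_{-1}=1|X^-)$, $V=\mathbb P_g(O_0=1|X^+)$ and $\chi_t=\mathbf 1\{O_t=1\}$. Given $S_0=g$, the sequence $X^-,O_{-1},O_0,X^+$ is a Markov chain. We combine three identities.

- $\mathbb E_g[V|O_0]$ is affine in $\chi_0$, with slope $\operatorname{Cov}_g(V,\chi_0)/\operatorname{Var}_g\chi_0=\operatorname{Var}_gV/\operatorname{Var}_g\chi_0$.
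- $\mathbb E_g[\chi_0|O_{-1}]$ is affine in $\chi_{-1}$, with slope $\det K_g^*=1-\beta^*(g,1)\pi^*_{hi}(2|g)-\beta^*(g,2)\pi^*_{hi}(1|g)>0$.
- $\operatorname{Cov}_g(U,\chi_{-1})=\operatorname{Var}_gU$.

Since the cut is informative, $U$ and $V$ are nonconstant. Therefore

$$\Gamma_g(1,2)=\Gamma_g(2,1)=-\operatorname{Cov}_g(U,V)=-\frac{\det K_g^*\,\operatorname{Var}_gU\,\operatorname{Var}_gV}{\operatorname{Var}_g\chi_0}<0.\qquad∎$$

## C Proof of Theorem 2

Write $\theta_r$ for the part of $\theta$ in room $r$.

**Lemma 2 (Decoupling).** *As $\delta\to0$, $\|M(\theta)_r-M_r(\theta_r)\|\to0$, uniformly over $\theta\in\Theta$, over $\delta$-buildings and over their rooms.*

*Proof.* By stationarity, the probability flow into $r$ equals the flow out, which is at most $\delta\nu(r)$. So the normalized restriction of $\nu$ to $r$ moves by $O(\delta)$ under one step of the isolated chain. That chain is irreducible, so this restriction is within $O(\delta)$ of its stationary law.

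The event that $S_0\in r$ but some $S_t$ with $|t|\le w$ is outside $r$ has probability at most $2w\delta\nu(r)$. Thus, given $S_0\in r$, the window $[-w,w]$ has the law of the isolated room up to $O(w\delta)$ in total variation. By Lemma 1.1, the counts in $r$ divided by $\nu(r)$ equal the isolated counts up to $O(w\delta+(1-\eta^2)^w)$.

Take $w=\lceil\delta^{-1/2}\rceil$. The isolated counts are bounded below on the compact set $\Theta_r$, and the M-step is continuous and invariant under scaling of the counts. The claim follows. ∎

*Proof of Theorem 2.* Let $4\epsilon$ be smaller than the distance between any two options of a room in the catalogue. Fix a room $r$.

By (F2), a fixed point of $M_r$ is a critical point of $\ell_r$ on some face. By the Łojasiewicz inequality, nearby critical points on the affine hull of a face have the same value. Compactness then shows that $\ell_r$ takes finitely many values on the fixed points.

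Let $V=\{\ell_r\ge\max\ell_r-h\}$. All maximizers are fixed points. So, by compactness and Assumption 1, for small $h>0$:

- every fixed point in $V$ is a maximizer;
- $\|M_r(\theta)-\theta\|\le\epsilon$ on $V$;
- $V=\bigcup_\sigma V_\sigma$, where $V_\sigma$ consists of the points of $V$ whose low level policies are within $\epsilon$ of the expert's, permuted by $\sigma$.

By (F1), $\ell_r>\max\ell_r-h$ on the compact set $M_r(V)$. Hence, for some $\xi\in(0,\epsilon)$, the $\xi$-neighborhood of $M_r(V)$ in $\Theta_r$ lies in $V$. Different sets $V_\sigma$ are more than $2\epsilon$ apart. Therefore

$$\theta\in V_\sigma,\quad\theta'\in\Theta_r,\quad\|\theta'-M_r(\theta)\|\le\xi\quad\Longrightarrow\quad\theta'\in V_\sigma.\tag{7}$$

By monotonicity, continuity and (F1), every limit point of an orbit of $M_r$ is a fixed point. So orbits starting in $V$ drive $\ell_r$ to its maximum. Since $V$ has nonempty interior in $\Theta_r$, $p>0$.

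Choose $n_0$ so that $M_r^{n_0-1}(\theta_r^{(0)})\in V$ with probability at least $(1-\epsilon)p$, for every room in the catalogue. Let $E_{r,\sigma}$ be the event that this point lies in $V_\sigma$. By label symmetry, $\mathbb P(E_{r,\sigma})\ge(1-\epsilon)p/k!$. Events belonging to different rooms are independent.

By Lemma 2 and uniform continuity, for small $\delta_0$ the actual iterate $\theta^{(n_0)}_r$ is within $\xi$ of $M_r^{n_0}(\theta_r^{(0)})$, and every later update is within $\xi$ of the isolated update. So on $E_{r,\sigma}$, (7) gives $\theta_r^{(n)}\in V_\sigma$ for all $n\ge n_0$.

Success with a permutation $\sigma$ thus requires that no $E_{r,\sigma'}$ with $\sigma'\ne\sigma$ occurs. Multiply over the rooms and sum over $\sigma$. ∎

## D Details for long-lived options

Assumption 3 holds throughout, and $\bar\delta$ is small. Note that $\eta\le\delta\le\bar\delta$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change between lines. They depend only on the catalogue, $b$ and $\Delta$.

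### D.1 Segments and likelihood ratios

A *segment* is a maximal time interval spent in one room with one expert option. Given the history through $A_t$, the current segment ends at $t$ with probability at most $2\delta$. By stationarity, a segment of type $(r,o)$ also starts at a given time with probability at most $2\delta\nu(r,o)$.

**Lemma 3 (Occupancy).** *For $s\in r$, $\ \nu(s,o)=\nu(r,o)(\nu_{r,o}(s)+O(\delta))\ge c\,\nu(r)$. These constants do not depend on $\Delta$.*

*Proof.* A segment of type $(r,o)$ starts with probability at least $(1-\delta)b^2\delta\,(\nu(r)-\nu(r,o))$. Comparing with the upper bound gives $\nu(r,o)\ge c\nu(r)$. The normalized restriction of $\nu$ to $(r,o)$ moves by $O(\delta)$ under the isolated chain of option $o$. So it is within $O(\delta)$ of $\nu_{r,o}$, which is positive. ∎

Let $\mathbb E_s^{r,o}$ refer to option $o$ running forever in the isolated room from $S_1=s$. Call $\pi_{lo}$ *$\alpha$-stable* in $r$ for a map $\sigma$ if, for all $o$, $j\ne\sigma(o)$, $s$ and $n$,

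$$\mathbb E^{r,o}_s\prod_{t=1}^n\Big(\frac{\pi_{lo}(A_t|S_t,j)}{\pi_{lo}(A_t|S_t,\sigma(o))}\Big)^\alpha\le C_0e^{-c_0n}.\tag{8}$$

**Lemma 4 (Stability).** *There are positive constants $C_0,c_0,\epsilon_0$ and $\alpha_0\le3/4$ such that:*

1. *A table $\pi\ge b/2$ with assignment $\sigma$ and margin $\Delta$ is $\alpha_0$-stable for $\sigma$.*
2. *A table within $\epsilon_0$ of the expert's, relabeled by a permutation $\sigma$, is $3/4$-stable for $\sigma$.*

*Proof.* The ratios are bounded. By the Markov property, it suffices to find one length $n$ for which the expectation in (8) is at most $1-c$ from every state.

For part 1, the log-ratio has stationary mean at most $-\Delta$. By Cesàro convergence, for some constant $n$ its sum $G$ over $n$ steps has mean at most $-\Delta n/2$ from every state. Apply $e^{\alpha G}\le1+\alpha G+\alpha^2G^2$ with a small constant $\alpha$.

For part 2, at the expert the expectation is a row sum of the $n$-th power of the matrix

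$$(s,s')\mapsto\sum_a\pi^*_{lo}(a|s,o)^{1/4}\,\pi^*_{lo}(a|s,o')^{3/4}\,P_r(s'|s,a),\qquad o'\ne o.$$

By Hölder's inequality its row sums are at most one, and at least one is smaller. The matrix is irreducible, so all row sums of some power are below one. This persists for nearby tables. ∎

Below, $\alpha\in\{\alpha_0,3/4\}$.

### D.2 The E-step

**Lemma 5 (Counts in a room).** *Let $\theta\in\Theta$ have $\pi_{lo}$ that is $\alpha$-stable in $r$ for a map $\sigma$. Suppose $1-K_s(j,j)\le q\le c$ throughout $r$. Then, for $s\in r$,*

$$\begin{aligned}N_s(i,j)/\nu(s)&=\textstyle\sum_o\nu(o|s)\,\mathbf 1\{i=j=\sigma(o)\}+O(q^{2\alpha}+\bar\delta),\\ N^{lo}_s(j,a)/\nu(s)&=\textstyle\sum_o\nu(o|s)\,\pi^*_{lo}(a|s,o)\,\mathbf 1\{j=\sigma(o)\}+O(q^{2\alpha}+\bar\delta).\end{aligned}$$

*Proof.* For an interval $I$ of length $n$ inside a segment of type $(r,o)$, define

$$Y(I)=(1-q)^{-n-1}\sum_uq^{\mathrm{sw}(u)}\prod_{t\in I}\frac{\pi_{lo}(A_t|S_t,u_t)}{\pi_{lo}(A_t|S_t,\sigma(o))}.$$

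Here $u$ ranges over label sequences on $I$ that avoid $\sigma(o)$, and $\mathrm{sw}(u)$ counts label changes. For all other intervals set $Y(I)=0$.

Condition on the history up to the state and option at the start of $I$. A path that stays in the segment has at most the probability that it has in the isolated chain. Use $(\sum x_i)^\alpha\le\sum x_i^\alpha$, and apply (8) to each constant run of $u$. For small $q$,

$$\mathbb E[Y(I)^\alpha\mid\text{history}]\le(1-q)^{-n-1}\,kC_0e^{-c_0n}\,(1+kC_0q^\alpha)^{n-1}\le Ce^{-cn}.\tag{9}$$

An *error interval* is a maximal interval within a segment on which $J_t\ne\sigma(O_t)$. Give each end of $I$ a factor: $\eta^{-2}$ if it is the corresponding end of the segment, and $q$ otherwise.

Suppose $I$ is an error interval with labels $u$, and overwrite them by $\sigma(o)$. The ratio of the old weight to the new one is at most the $u$-term of $Y(I)$ times the two end factors. Indeed, inside the segment a switch has weight at most $q$ and a non-switch has weight at least $1-q$. Every other transition has weight in $[\eta^2,1]$.

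For fixed $(I,u)$, overwriting is injective. So the $\mathbb Q_\theta$-probability that $I$ is an error interval is at most $Y(I)$ times its end factors. Being a probability, it is also at most the $\alpha$-th power of this bound.

Let $n_*=\lceil C\log(1/\eta)\rceil$, with $C$ large. Error intervals in $r$ that contain time $0$ are of three kinds.

- Those touching no end of their segment contribute at most $C\nu(r)q^{2\alpha}\sum_nne^{-cn}$ in expectation, by (9).
- Those touching an end and of length at most $n_*$ occur only when time $0$ is at distance less than $n_*$ from an end. This has probability at most $4n_*\delta\nu(r)$.
- Longer ones touching an end contribute at most $C\delta\nu(r)\eta^{-4}\sum_{n>n_*}ne^{-cn}\le C\delta\nu(r)$. The factor $\delta$ comes from the start of a segment before (9) is applied, or from its end afterwards.

Therefore

$$\mathbb E\big[\mathbf 1\{S_0\in r\}\,\mathbb Q_\theta(J_0\ne\sigma(O_0))\big]\le C\nu(r)(q^{2\alpha}+\bar\delta).$$

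The pair $(J_{-1},J_0)$ equals $(\sigma(O_0),\sigma(O_0))$ unless a segment starts at $0$ or there is an error in $r$ at time $-1$ or $0$. Dividing by $\nu(s)\ge c\nu(r)$ proves both claims. ∎

**Lemma 6 (Counts at a door).** *Let the rooms $r_\pm$ of a door $d$ satisfy the hypotheses of Lemma 5, with permutations $\sigma_\pm$ and common $\alpha,q$. Put $\tau=\min_oK_d(\sigma_-(o),\sigma_+(o))$. Then $\nu(o|d)\ge c$ for all $o$, and:*

1. *$N_d(i,j)/\nu(d)=\sum_o\nu(o|d)\,\mathbf 1\{i=\sigma_-(o),\,j=\sigma_+(o)\}+O\big((q^\alpha+\bar\delta)/\tau\big)$.*
2. *If $\tau\ge q/k$, then $N_d(\sigma_-(o),\sigma_+(o))\ge c\,\nu(d)$ for all $o$.*

*Proof.* Let $E_o=\{S_0=d,\ O_{-1}=O_0=O_1=o\}$. These events cover $\{S_0=d\}$ up to probability $2\delta\nu(d)$. With $P_d=\max_{s,a}P(d|s,a)$, Lemma 3 gives

$$\nu(d)\le\nu(r_-)P_d\le C\,\mathbb P(E_o).\tag{10}$$

In particular $\nu(o|d)\ge c$.

Work on $E_o$, and adjoin time $0$ to the segment that starts at time $1$. The door has one action, so its likelihood ratio is one. Thus (9) extends to the intervals $[0,n-1]$, conditionally on $E_o$.

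Let $Z_-$ be the sum over $n\ge1$ of $Y([-n,-1])$ times the factor of its left end. Let $Z_+$ be the sum of $Y([0,n-1])$ times the factor of its right end. Call a label sequence *correct* if $(J_{-1},J_0)=(\sigma_-(o),\sigma_+(o))$.

An incorrect sequence has an error interval ending at $-1$, or one starting at $0$, or both. Overwriting them gives a correct sequence, and the ratio of the old door transition to the new one is at most $1/\tau$. Hence

$$\frac{\mathbb Q_\theta(\text{incorrect})}{\mathbb Q_\theta(\text{correct})}\le\frac{Z_-+Z_++Z_-Z_+}{\tau}.\tag{11}$$

Let $U_\pm$ be the same sums without end factors. Then $\mathbb E[U_\pm^\alpha|E_o]\le C$. For $U_+$ this follows from (9). For $U_-$, the last step into $d$ contributes a factor at most $P_d$, so by (9) and (10),

$$\mathbb E[\mathbf 1_{E_o}Y([-n,-1])^\alpha]\le C\nu(r_-)P_de^{-cn}\le Ce^{-cn}\,\mathbb P(E_o).$$

Let $I_\pm$ be the two entire segments. Requiring $|I_\pm|=n$ adds a segment start or end, and hence a factor $O(\delta)$, to the same computations:

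$$\mathbb P(|I_\pm|=n\mid E_o)\le C\delta,\qquad\mathbb E\big[\mathbf 1\{|I_\pm|=n\}\,Y(I_\pm)^\alpha\mid E_o\big]\le C\delta e^{-cn}.$$

By Markov's inequality,

$$\mathbb P\big(Y(I_\pm)>\eta^4\mid E_o\big)\le C\delta\sum_n\min\{1,\eta^{-4}e^{-cn}\}\le C\bar\delta.$$

Since $q\ge\eta^2$, outside these exceptional events $Z_\pm\le q(1+U_\pm)$.

By (11), $\mathbb Q_\theta(\text{incorrect})\le2(Z_-^\alpha+Z_+^\alpha)/\tau$, the bound being trivial if either $Z_\pm$ exceeds one. Taking expectations outside the exceptional events proves part 1.

For part 2, Markov's inequality gives $Z_\pm\le Cq$ with conditional probability at least $1/2$. On that event the odds in (11) are bounded by a constant. ∎

### D.3 The M-step

A termination followed by reselection of the same label is invisible, so $\beta$ itself need not contract. The probability of changing label does.

**Lemma 7 (Update of the option kernel).** *Fix a state, drop it from the notation, and normalize its transition counts to sum to one.*

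1. *$K^+(i,j)\ge N(i,j)^2/4$ for all $i,j$.*
2. *Let $w$ be a positive probability vector and $\Phi(K)=\sum_{i\ne j}w_iK(i,j)$. If $|N(i,j)-w_i\mathbf 1\{i=j\}|\le x$ and $K(i,i)\ge3/4$ for all $i,j$, then*
$$\Phi(K^+)\le\tfrac23\Phi(K)+C(x+\eta).$$

*Proof.* For part 1, let $t=N(i,j)$. If $i\ne j$, then $\beta^+(i)\ge t$ and $\pi^+_{hi}(j)\ge t/2$. If $i=j$, use $K^+(i,i)\ge\max\{\pi^+_{hi}(i),1-\beta^+(i)\}$. The first term is at least $t/4$ when $B(i,i)\ge t/2$, and otherwise the second is at least $t/2$.

For part 2, put $y_i=w_i\beta(i)\pi_{hi}(i)/K(i,i)$. Then $|B(i,j)-y_i\mathbf 1\{i=j\}|\le x$. The floors raise each updated entry by at most $\eta$. So, for $i\ne j$,

$$\begin{aligned}w_iK^+(i,j)&\le\frac{B(i,\cdot)B(\cdot,j)}{B(\cdot,\cdot)}+kx+3\eta\\&\le\frac{B(i,i)B(j,j)}{B(i,i)+B(j,j)}+3kx+3\eta\ \le\ \frac{y_iy_j}{y_i+y_j}+C(x+\eta).\end{aligned}$$

The last step holds because $uv/(u+v)$ is 1-Lipschitz in each variable. The form of the option kernel gives

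$$y_iy_j=\frac{w_iK(i,j)\,w_jK(j,i)}{K(i,i)K(j,j)}.$$

Two applications of the arithmetic–geometric mean inequality yield

$$\frac{y_iy_j}{y_i+y_j}\le\tfrac12\sqrt{y_iy_j}\le\tfrac13\big(w_iK(i,j)+w_jK(j,i)\big).$$

Sum over the ordered pairs $i\ne j$. ∎

### D.4 Proof of Theorem 3

Put $\omega=\beta_0^{\alpha_0}+\bar\delta$. It can be made arbitrarily small after all constants in the lemmas have been fixed.

**Rooms.** In a sorted room, use Lemma 7 with $w_{\sigma_r(o)}=\nu(o|s)\ge c$. Let $\phi_n=\max_{s\in r}\Phi(K_s^{(n)})$ and $q_n=\max_{s\in r,j}(1-K_s^{(n)}(j,j))$. Then $\phi_n\le q_n\le C\phi_n$. Let $\gamma_n$ be the largest low level error in the room, measured with $\sigma_r$.

Lemmas 4.1, 5 and 7.2 give $\phi_1+\gamma_1\le C\omega$. Suppose $\gamma_n\le\epsilon_0$ and $\phi_n$ is below a small enough constant. Then Lemmas 4.2, 5 and 7.2 give

$$\gamma_{n+1}\le C(\phi_n^{3/2}+\bar\delta),\qquad\phi_{n+1}\le\tfrac23\phi_n+C(\phi_n^{3/2}+\bar\delta)\le\tfrac34\phi_n+C\bar\delta.$$

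For small $\omega$, both conditions persist by induction. Hence

$$\gamma_n+q_n\le C\big(\bar\delta+(3/4)^n\omega\big)\qquad(n\ge1).\tag{12}$$

This proves part 1. Nothing was assumed about the parameters outside the room.

**Doors.** Now let $q_n$ be the larger value for the two rooms. Let $\tau_n$ be the value of $\tau$ at $\theta^{(n)}$, and let $x_n$ be the error in Lemma 6.1. Let $c_1$ be the lower bound on $\nu(o|d)$.

Initially $\tau_0\ge\beta_0/k\ge q_0/k$. Lemmas 6.2 and 7.1 give $\tau_1\ge c_2$, and we may take $c_2\le c_1^2/16$. If $n\ge1$ and $\tau_n\ge c_2$, then Lemma 6.1 and (12) give

$$x_n\le C\min\{\omega,e_n\}^{3/4}\le c_1/2.\tag{13}$$

Lemma 7.1 then gives $\tau_{n+1}\ge c_1^2/16\ge c_2$. So (13) holds for all $n\ge1$.

If $i=\sigma_-(o)$ differs from $j=\sigma_+(o)$, then

$$\beta^{(n+1)}(d,i)\ge N_d(i,j)/N_d(i,\cdot)\ge1-Cx_n.$$

This proves the termination bound from the second iterate on. For the first iterate it holds by enlarging $C$.

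If $\sigma_-=\sigma_+$, then $\tau_0\ge3/4$, so $x_0\le C\omega$. While the diagonal of $K_d^{(n)}$ is at least $3/4$, Lemma 7.2 gives

$$\Phi(K_d^{(n+1)})\le\tfrac23\Phi(K_d^{(n)})+C(x_n+\eta).$$

By induction $\Phi(K_d^{(n)})\le C\omega^{3/4}$, which preserves the condition on the diagonal. Since $2/3<(3/4)^{3/4}$, the recursion and (13) also give $\Phi(K_d^{(n)})\le Ce_n^{3/4}$. ∎

### D.5 Proof of Corollary 2

The constants in this proof do not depend on $\Delta$. For $\rho\le1/4$, the table (2) is at least $b/2$. In room $r$, put

$$v_o(s,a)=\nu_{r,o}(s)\big(\pi^*_{lo}(a|s,o)-\bar\pi(a|s)\big).$$

Expanding the normalization in (2) gives

$$L_r(o,1)-L_r(o,2)=\rho\,\langle v_o,\xi_1-\xi_2\rangle+O(\rho^2).$$

We have $\bar\pi(\cdot|s)=\sum_o\nu(o|s)\pi^*_{lo}(\cdot|s,o)$. By Lemma 3, $v_2=-tv_1+O(\delta)$ with $t=\nu(r,1)/\nu(r,2)\ge c$. Since the options are distinct, $\|v_1\|\ge c$.

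The variables $W_r=\langle v_1,\xi_1-\xi_2\rangle$ are therefore symmetric, independent across rooms, and have bounded densities. If $\delta\le\rho$ and $|W_r|\ge C\rho$ with $C$ large, the two score differences have opposite signs and magnitude at least $\rho^2$. The room is then sorted, with its permutation given by the sign of $W_r$.

Now apply Theorem 3 with $\Delta=\rho^2$. A door between oppositely sorted rooms becomes a false subgoal. Recovery holds if all rooms are sorted alike, and it fails if two rooms are sorted differently. These statements give the three probability bounds. ∎

### D.6 Proof of Theorem 4

The expert's own table sorts each room with positive margin, because the score differences are averages of Kullback–Leibler divergences. Nearby tables do so as well. Hence there are $p_0,\Delta_0>0$ such that a random table sorts a given room with margin $\Delta_0$ with probability at least $p_0$.

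By symmetry, each permutation has probability at least $p_0/k!$, independently across rooms. By Theorem 3, recovery with $\sigma$ requires that no room is sorted in this way by another permutation. Since $1-1/k!\ge1/2$, part 2 follows.

For part 1, with probability at least $1-\epsilon/2$ every room is sorted by one of the $D$ tables. The scores of different labels are independent and have no atoms. So there is $\Delta=\Delta(R,D,\epsilon)>0$ such that, with probability at least $1-\epsilon/2$, every table has an assignment with margin $\Delta$ in every room. Work on both events.

Choose $\mu_0$ so that $\nu(o|s)\ge2\mu_0$ in all rooms, using Lemma 3. Consider a table with assignment $\sigma$ in room $r$. By Lemmas 4.1 and 5, the share of label $j$ at $s\in r$ is

$$\sum_{o:\,\sigma(o)=j}\nu(o|s)+O(\beta_0^{2\alpha_0}+\bar\delta).$$

When the error is below $\mu$, the test in step 1 passes exactly if $\sigma$ is onto. All states of a room thus select the same table, and that table sorts the room. Call its permutation $\sigma_r$. The selection at doors is irrelevant, since they have one action.

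By Lemma 5, (12) and (13), step 2 returns $\psi_s=\mathrm{id}$ in rooms and $\psi_d=\sigma_+\sigma_-^{-1}$ at doors. Define $\sigma_s=\sigma_r$ for $s\in r$, and $\sigma_d=\sigma_+$ at a door. Then $\psi_s=\sigma_s\sigma_{s'}^{-1}$ for every predecessor $s'$ of $s$. Along the tree this telescopes to $h_s=\sigma_s\sigma_{s_0}^{-1}$.

The table in step 4 therefore sorts every room with margin $\Delta$ and with the same permutation $\sigma_{s_0}$. Theorem 3 completes the proof. ∎
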